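# Improving the harmonic bound for submodular set covering: small singleton values, unit costs and representable functions

Claude

*Autonomous unpublished manuscript*

Let $z$ be a nondecreasing integer-valued submodular function on a finite set $N$, given by a value oracle, with $z(\emptyset)=0$ and $d=\max_j z(\{j\})$. Wolsey proved that the greedy heuristic solves $\min\{\sum_{j\in S}f_j: z(S)=z(N)\}$ within a factor $H(d)=\sum_{i\le d}1/i$. We obtain the following smaller factors in deterministic polynomial time, for each fixed $\varepsilon>0$.

* For arbitrary costs and $d=2,3,4$, the factor is $d/2+\varepsilon$. For $d=2$ this is an approximation scheme.
* For unit costs and every $d\ge3$, it is $\frac14+\sum_{i\le d}\frac1{2\lceil i/2\rceil}+\varepsilon$. Apart from $\varepsilon$, the gain over $H(d)$ is at least $1/3$ and tends to $\ln2-\frac14>0.443$.
* For arbitrary costs, every $d\ge2$, and $z$ representable by subspaces of a vector space, it is $H(d)-\frac1{50}+\varepsilon$. No representation need be supplied.

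## 1. Introduction

We study the submodular set covering problem

$$(Q)\qquad Z=\min\Big\{\sum_{j\in S}f_j:\ z(S)=z(N),\ S\subseteq N\Big\},$$

where $|N|=n$, the costs $f_j$ are positive rationals, and $z$ is as above. Wolsey's bound $H(d)$ [17, Theorem 1(iv)] covers set covering, integer covering, covering with capacities, and common spanning sets of matroids. We know of no smaller published guarantee for $(Q)$ in the oracle model.

More is known when $(Q)$ is an explicit set covering problem with sets of size at most $d$. For unit costs, Goldschmidt, Hochbaum and Yu [5] obtained $H(d)-1/6$ by ending the greedy heuristic with a matching computation. Duh and Fürer [3] reached $H(d)-1/2$. Packing phases were added in [14, 2, 4], leading to about $H(d)-0.64$ for large $d$. For arbitrary costs, Gupta, Lee and Li [7], improving on Hassin and Levin [9], obtained $H(d)-\Omega((\log d)^2/d)$. Trevisan [16] showed that $\ln d-O(\ln\ln d)$ is NP-hard to achieve.

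These algorithms work with the elements to be covered, which an oracle does not reveal. Moreover, the analogue of matching is matroid parity, whose exact solution needs exponentially many queries [11]. It can be approximated: Lee, Sviridenko and Vondrák [13] gave an approximation scheme for unit weights, and Hajiaghayi and Mittal [8] recently gave one for arbitrary weights.

Our main tool is an approximation scheme for a problem more general than minimum cost parity. It asks for a base of a polymatroid in which an element pays $f_j/2$ per unit, but never less than $f_j$ if it is used at all. For set systems, the corresponding problem is an instance of the simplex matching problem of Anshelevich and Karagiozova [1], whose algorithm is graph-theoretic. We use the method of [8], a moving price together with a bonus for the current solution. The interpolation property behind that method is derived in [8] from a theorem on jump systems [12]. We need an extension in which any number of units other than one is available at the lower rate, and we prove it directly in Proposition 2.

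The scheme gives the ratios $1+\varepsilon$, $3/2+\varepsilon$ and $2+\varepsilon$ for $d=2,3,4$, in place of $3/2$, $11/6$ and $25/12$. Used as the last phase of a greedy heuristic, it gives the two results for general $d$. One case remains outside our results: we prove no improvement when $d\ge5$, the costs are unequal, and $z$ is not representable.

Section 2 contains the reformulation and the scheme. Section 3 treats unit costs and then representable functions.

## 2. Problem reformulation and an exchange heuristic

Write $\varrho_j(S)=z(S\cup\{j\})-z(S)$. The contraction $z/S$ is the function $X\mapsto z(S\cup X)-z(S)$. A vector $y\in\mathbb Z_+^N$ is *independent* if $y(X)\le z(X)$ for all $X\subseteq N$. It is a *base* if also $|y|:=y(N)=z(N)$. Independence can be tested in polynomial time by submodular minimisation. We use four standard facts [15].

(a) Given an upper bound $w$, every maximal independent vector $y\le w$ has $|y|=\min_X\{z(X)+w(N\setminus X)\}$.

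(b) If $\{o_1,\dots,o_m\}$ is feasible in $(Q)$, the vector with entries $\varrho_{o_i}(\{o_1,\dots,o_{i-1}\})$, and zeros elsewhere, is a base.

(c) The sum of an independent vector supported on $S$ and an independent vector of $z/S$ is independent.

(d) If $x,y$ are bases and $x_i>y_i$, there is $k$ with $x_k<y_k$ such that $x-e_i+e_k$ and $y+e_i-e_k$ are bases.

Let $h(1)=1$, and let $h(k)=k/2$ for every other integer $k\ge0$. The increments of $h$ lie in $[0,1]$. Consider the problem

$$(Q^F)\qquad Z_F=\min\Big\{F(y)=\sum_j f_jh(y_j):\ y\text{ is a base}\Big\}.$$

**Proposition 1.** *The support of a base $y$ is feasible in $(Q)$ and costs at most $F(y)$. If $d\ge2$, then $Z_F\le (d/2)Z$.*

**Proof.** The support $S$ satisfies $z(S)\ge y(S)=z(N)$, and $h(k)\ge1$ for $k\ge1$. For the last claim, apply (b) to an optimal solution of $(Q)$. ∎

The following heuristic has an integer parameter $q\ge1$. Put $\bar f=\max_jf_j$ and $R=z(N)$, which we may assume positive. Define

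$$\sigma(x,y)=\sum_j(x_j-y_j)^+,\qquad \Delta(x,y)=|y|-|x|-\frac{\sigma(x,y)}q,\qquad \mu_t=\frac{t\bar f}{qR}.$$

**An Exchange Heuristic for $(Q^F)$**

Start with $x=0$.

*Iteration $t=1,2,\dots$* Among the independent vectors $y$ with $\|y-x\|_1\le4q+2$ and $\Delta(x,y)>0$, choose one that minimises

$$\frac{F(y)-F(x)+\mu_t\sigma(x,y)}{\Delta(x,y)}.$$

Call the minimum $\theta^t$, and replace $x$ by $y$. Stop if $x$ is a base.

Each iteration increases $|x|$, so there are at most $R$ iterations. Each examines $n^{O(q)}$ vectors. We will apply the heuristic separately to groups of elements of comparable cost.

**Theorem 1.** *Fix $\varepsilon>0$.*

i) *A base with $F(y)\le(1+\varepsilon)Z_F$ can be found in time polynomial in $n$, $z(N)$ and the encoding length of the costs.*

ii) *For $d=2,3,4$ and arbitrary costs, $(Q)$ can be approximated within $d/2+\varepsilon$ in polynomial time.*

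The proof rests on two propositions. Call a function on the integers *nearly convex* if it is a convex function plus a nonnegative multiple of the indicator of one point. Thus $h$ is nearly convex on $\mathbb Z_+$. Let $[x,y]$ be the box of vectors lying coordinatewise between $x$ and $y$.

**Proposition 2.** *Let $G(v)=\sum_jg_j(v_j)$ with every $g_j$ nearly convex. Suppose that two distinct bases $x,y$ are exactly the minimisers of $G$ over the bases in $[x,y]$. Let $C\subseteq N$ be such that, for each $j\in C$, the function $g_j$ is convex on the integers from $x_j$ to $y_j$. Then*

$$\sum_{j\in C}|x_j-y_j|\le2 .$$

**Proof.** We use induction on $|N\setminus C|$. Suppose $C=N$. The two bases given by (d) lie in $[x,y]$, and by convexity their values sum to at most $G(x)+G(y)$. Both are therefore minimisers. Hence $x-e_i+e_k=y$, as required.

Otherwise choose $p\notin C$, and write $g_p=g+\beta\mathbf 1_{\{u\}}$ with $g$ convex and $\beta\ge0$. If $u$ is not strictly between $x_p$ and $y_p$, then $g_p$ is convex on that interval, and induction applies to $C\cup\{p\}$. So assume that $u$ is strictly between them.

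Add to $G$ a small generic linear function that takes the same value at $x$ and $y$. These two bases remain the only minimisers. The difference of two distinct vectors with $p$th coordinate $u$ is not parallel to $y-x$. We may therefore assume that the bases in $[x,y]$ with $p$th coordinate $u$ have distinct values.

Now decrease $\beta$ towards $0$. If $x,y$ are still the only minimisers at $\beta=0$, induction applies to $C\cup\{p\}$. If not, stop at the first $\beta\ge0$ at which a third base $v$ becomes a minimiser. Then $v_p=u$, and the minimisers are exactly $x,v,y$.

In each of the boxes $[x,v]$ and $[v,y]$, the two named corners are the only minimisers. On each box $g_p$ is convex, because $u$ is an endpoint of its range. Induction applies to both with $C\cup\{p\}$. Coordinate $p$ contributes at least $1$ in each, so

$$\sum_{j\in C}|x_j-v_j|\le1,\qquad \sum_{j\in C}|v_j-y_j|\le1 .$$

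Adding these inequalities gives the result. ∎

**Proposition 3.** *The exchange heuristic returns a base $x$ with $F(x)\le Z_F+2\bar fR/q$.*

**Proof.** Put $\theta^0=0$. We show that, after iteration $t$, we have $0\le\theta^t\le\bar f$ and

$$F(y)-F(x)+\mu_t\sigma(x,y)\ge\theta^t\Delta(x,y)\quad\text{for all independent }y.\tag{1}$$

This holds for $t=0$. Let $x$ be the vector at the start of iteration $t$. Let $\theta$ be the minimum of the heuristic's ratio over *all* independent $y$ with $\Delta(x,y)>0$. The induction hypothesis gives $\theta\ge\theta^{t-1}$. Some coordinate of $x$ can be increased by one, so $\theta\le\bar f$. Define

$$G(y)=F(y)+\mu_t\sigma(x,y)-\theta\Delta(x,y).$$

If $\Delta(x,y)>0$, then $G(y)\ge G(x)$, with equality for some such $y$. If $y\ne x$ and $\Delta(x,y)\le0$, then $\sigma(x,y)>0$. In that case the induction hypothesis, $\mu_t>\mu_{t-1}$ and $\theta\ge\theta^{t-1}$ give $G(y)>G(x)$.

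Choose a minimiser $y\ne x$ of $G$ nearest to $x$ in the $\ell_1$ norm. Adjoin an element $0$, with value $R$ on every set containing it. The independent vectors $v$, extended by $v_0=R-|v|$, are the bases of the extended function. Also $G$ is a sum of nearly convex functions, with $g_0=0$. Proposition 2 with $C=\{0\}$ gives $|y|-|x|\le2$.

Since $\Delta(x,y)>0$, it follows that $\sigma(x,y)<2q$ and $\|y-x\|_1\le4q+2$. The heuristic therefore examines $y$. Hence $\theta^t=\theta$, and the vector $x'$ that it selects minimises $G$ over all independent vectors.

For independent $v$, use $G(v)\ge G(x')$ and $\sigma(x,v)-\sigma(x,x')\le\sigma(x',v)$. These give

$$F(v)-F(x')+(\mu_t+\theta/q)\,\sigma(x',v)\ge\theta(|v|-|x'|),$$

which is (1) for $x'$.

At termination, apply (1) to an optimal base $y$. Here $\Delta(x,y)=-\sigma(x,y)/q$, $\sigma(x,y)\le R$ and $\mu_t\le\bar f/q$. The stated bound follows. ∎

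**Proof of Theorem 1.** i) Fix an integer $L$ with $(1+4/L)^2\le1+\varepsilon$. For each shift $s\in\{0,\dots,L-1\}$, put

$$\tau_i=2^{s+iL},\qquad N_i=\{j:\tau_i\le f_j<\tau_{i+1}\}\qquad(i\in\mathbb Z).$$

Let $z_i$ be the restriction of $z/N_{<i}$ to $N_i$, and let $Z_i$ be the optimum of $(Q^F)$ for $z_i$. Run the exchange heuristic on each nonzero $z_i$ with $q=L2^L$. By (c), the resulting vectors sum to a base of $z$. Return the best of the $L$ bases so obtained.

Since $Z_i\ge\tau_iz_i(N_i)/2$, Proposition 3 bounds the value for shift $s$ by $(1+4/L)\sum_iZ_i$.

Let $y$ be an optimal base of $z$. Take a maximal independent vector $y'$ of $z_i$ below the restriction of $y$ to $N_i$. For $X\subseteq N_i$ we have $z_i(X)\ge y(X)+y(N_{<i})-z(N_{<i})$. So (a) gives $|y'|\ge y(N_{\le i})-z(N_{<i})$. The number of units needed to extend $y'$ to a base of $z_i$ is thus at most

$$z(N_{\le i})-y(N_{\le i})\le y(N_{>i}).$$

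Each unit increases $F$ by at most $\tau_{i+1}$. Consequently

$$\sum_iZ_i\le F(y)+\sum_jy_j\sum_{i:\tau_i\le f_j}\tau_i .$$

Summed over all shifts, the last term is at most $2\sum_jf_jy_j\le4F(y)$. Some shift therefore has $\sum_iZ_i\le(1+4/L)Z_F$, which proves i).

ii) Apply i) with $\varepsilon/2$ and use Proposition 1, noting that $z(N)\le4n$. ∎

**Corollary.** *A minimum cost set that spans each of three arbitrary matroids can be approximated within $3/2+\varepsilon$. For four matroids the factor is $2+\varepsilon$.*

**Proof.** Let $z$ be the sum of the rank functions. ∎

## 3. Further results and extensions

For large $d$ we first buy elements greedily, and then apply Theorem 1 to the contraction that remains. Both running times below are polynomial in $n$, $\log d$ and the encoding length of the costs, for fixed $\varepsilon$.

We begin with unit costs. Packing phases of the kind we use appear for explicit set systems in [14, 2, 4]. We need the following result of [13]. Suppose the ground set of a matroid, given by an independence oracle, is divided into blocks of a fixed size $k$. For every fixed $\eta>0$, one can find in polynomial time a family of blocks with independent union whose size is within a factor $k/2+\eta$ of the maximum.

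When all $\varrho_j(S)\le k$, call $A$ a *$k$-packing* if $z(S\cup A)-z(S)=k|A|$. Make $k$ copies of each element. Declare a set of copies independent when its vector of multiplicities is independent in $z/S$. This defines a matroid [10], and the $k$-packings are its independent unions of blocks. We can therefore find a $k$-packing of at least $2/(k+1)$ times the maximum size.

**A Packing Heuristic for Unit Costs**

Fix an even integer $K\ge4$, and start with $S=\emptyset$.

1. While some $\varrho_j(S)>K$, add an element of largest $\varrho_j(S)$.
2. For $k=K,K-1,\dots,4$, find a $k$-packing of at least $2/(k+1)$ times the maximum size. Extend it to an inclusionwise maximal one, and add it to $S$.
3. Apply Theorem 1 i) to $z/S$, and add the support of the resulting base.

By maximality, all marginals are at most $k-1$ after phase $k$. In particular, the total value of $z/S$ in Step 3 is at most $3n$.

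**Theorem 2.** *Let all costs be $1$ and let $d\ge3$. For each fixed $\varepsilon>0$, the packing heuristic with suitable parameters approximates $(Q)$ within*

$$\frac14+\sum_{i=1}^d\frac1{2\lceil i/2\rceil}+\varepsilon
=H(d)+\frac14-\sum_{i\le d,\ i\text{ odd}}\frac1{i(i+1)}+\varepsilon .$$

*For even $d$ this equals $H(d/2)+\frac14+\varepsilon$.*

**Proof.** Fix an ordered optimal solution $O$, and put $a_o(S)=\varrho_o(S\cup O_{<o})$ for $o\in O$. These integers are nonincreasing in $S$. By (b), they form a base of $z/S$. Define

$$v_1=1,\qquad v_2=\tfrac14,\qquad v_i=\frac1{2\lceil i/2\rceil}\ \ (3\le i\le K),\qquad v_i=\frac1i\ \ (i>K).$$

This sequence is nonincreasing. Put $\phi(m)=v_1+\dots+v_m$ and $\Phi(S)=\sum_{o\in O}\phi(a_o(S))$. We claim that $\Phi$ falls by at least the number of elements bought in Steps 1 and 2.

Consider a greedy step or a phase that adds a set $A$, with marginal $k$ per element. Beforehand all $a_o\le k$, and their sum falls by $k|A|$. If $k>K$ or $k$ is even, each unit of this decrease lowers $\Phi$ by at least $v_k=1/k$. This proves the claim in those cases.

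Let $k$ be odd with $5\le k<K$, and let $m$ elements of $O$ have $a_o=k$ before the phase. By submodularity they form a $k$-packing, so $|A|\ge2m/(k+1)$. Exactly $m$ unit decreases start at level $k$, and all others start lower. Thus $\Phi$ falls by at least

$$\frac m{k+1}+\frac{k|A|-m}{k-1}=|A|+\frac{(k+1)|A|-2m}{k^2-1}\ge|A| .$$

At Step 3 all $a_o\le3$, and $h(m)\le\phi(m)\le3/2$ for $m\le3$. With accuracy $\eta$ in Theorem 1, this step buys at most $(1+\eta)\Phi(S)$ elements. The total is at most

$$\Phi(\emptyset)+\tfrac32\eta Z\le\big(\phi(d)+\tfrac32\eta\big)Z .$$

Finally,

$$\phi(d)\le\frac14+\sum_{i\le d}\frac1{2\lceil i/2\rceil}+\frac1K .$$

Choose $K$ and $\eta$ so that $1/K+3\eta/2\le\varepsilon$. ∎

We now return to arbitrary costs. Call $z$ *representable* if there are subspaces $V_j$ of a vector space, over any field, such that $z(S)=\dim V(S)$, where $V(S)=\sum_{j\in S}V_j$. Coverage functions are representable by coordinate subspaces. The functions arising in [17] from integer covering and from covering with integer capacities are representable by subspaces in general position.

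With unequal costs, there is no single moment at which all marginals have become small. Instead we limit the credit given for a unit that a cheap element could cover. Put

$$\alpha=\frac{25}{12},\qquad N^c=\{j:f_j\le c\},\qquad \varrho_j^t(S)=\int_0^t\varrho_j(S\cup N^c)\,dc .$$

This is a piecewise linear function of $t$, computable from $O(n)$ oracle values. For $t=\infty$ it is the decrease that $j$ causes in the minimum linear cost of a base of $z/S$. That is the measure of progress in Zelikovsky's relative greedy algorithm [18].

**A Truncated Greedy Heuristic**

Start with $S^0=\emptyset$.

*Iteration $r=1,2,\dots$* If some $j$ has $\varrho_j^\infty(S^{r-1})\ge\alpha f_j$, let $t_r$ be the least $t$ at which $\varrho_j^t(S^{r-1})=\alpha f_j$ for some $j$. Choose such an element $j_r$, and set $S^r=S^{r-1}\cup\{j_r\}$.

Otherwise set $T=r-1$ and $t_{T+1}=\infty$. Apply Theorem 1 i) to $z/S^T$, and return $S^T$ together with the support of the resulting base.

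Submodularity gives $t_1\le t_2\le\cdots$. By construction,

$$\varrho_j^t(S^{r-1})\le\alpha f_j\qquad(j\in N,\ \ 1\le r\le T+1,\ \ t\le t_r).\tag{2}$$

Form the base of $z/S^T$ given by (b), taking $N$ in order of increasing cost. Its $j$th entry is at most $\varrho_j(S^T\cup N^c)$ for every $c<f_j$, and hence at most $\alpha$ by (2). So $z(N)-z(S^T)\le\alpha n$, and the last step takes polynomial time.

**Theorem 3.** *If $z$ is representable and $d\ge2$, then for arbitrary costs and each fixed $\varepsilon>0$, problem $(Q)$ can be approximated within $H(d)-\frac1{50}+\varepsilon$ in polynomial time, using only values of $z$.*

Two further propositions are needed. The first refines the determinant proof of the partition exchange theorem of Greene and Magnanti [6].

**Proposition 4.** *Let $X$ be a nonsingular matrix whose rows are divided into blocks $B_o$ and whose column set $E$ is ordered. There is a partition of $E$ into sets $E_o$ such that:*

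i) *every $X[B_o,E_o]$ is square and nonsingular;*

ii) *for each initial segment $I$ of $E$, some nonsingular square submatrix $X[B',I]$ has $|B'\cap B_o|=|E_o\cap I|$ for all $o$.*

**Proof.** Each term in the expansion of $\det X$ assigns every column to a row, and hence to a block. Fix the blocks of the columns one at a time, from last to first, so that the sum of the consistent terms stays nonzero. This defines the sets $E_o$. The final sum is $\pm\prod_o\det X[B_o,E_o]$, which proves i).

Consider the stage at which exactly the columns outside $I$ have been fixed. Group the consistent terms by the rows assigned to those columns. Each group sums to a multiple of a minor $\det X[B',I]$ with $|B'\cap B_o|=|B_o|-|E_o\setminus I|$. One of these minors is nonzero, which proves ii). ∎

**Proposition 5.** *Let $d\ge5$ and $1\ge u_1\ge\dots\ge u_d\ge0$, and let some of the indices be marked. Let $A_i$ be the sum of the marked $u_l$ with $l>i$, and suppose that*

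$$iu_i+A_i\le\alpha\qquad(1\le i\le d).\tag{3}$$

*Let $p_1\ge p_2\ge\cdots$ be the marked values, padded with zeros, and let $W=p_3+p_4+\cdots$. Then*

$$\Gamma:=\frac1\alpha\sum_{l\text{ unmarked}}u_l+\min\{1,p_1+p_2\}+W\le H(d)-\frac1{50}.$$

**Proof.** Write $a=1/\alpha=12/25$.

*Case 1: the indices $1$ and $2$ are both marked or both unmarked.* Then $\Gamma\le1+\sum_{l\ge3}\omega_lu_l$, where $\omega_l=1$ for marked $l$ and $\omega_l=a$ otherwise. Since $au_l\le1/l$,

$$\sum_{l\ge6}\omega_lu_l\le H(d)-H(5)+(1-a)A_5 .$$

Add the inequalities (3) for $i=3,4,5$ with multipliers $\frac13,\frac16,\frac1{10}$. Among $u_3,u_4,u_5$, a marked value receives coefficient $1$ and an unmarked value receives at least $1/2>a$. The coefficient of $A_5$ is $3/5>1-a$, and the right side is $5/4$. Hence

$$\Gamma\le\tfrac94+H(d)-H(5)=H(d)-\tfrac1{30}.$$

*Case 2: exactly one of $1,2$ is marked.* Put $b_l=\min\{1,\alpha/l\}-u_l\ge0$. Using $\min\{1,p_1+p_2\}\le1-a+a(p_1+p_2)$, we obtain

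$$\Gamma\le(1-a)(1+W)+a\sum_lu_l=H(d)-\frac1{50}+a\Big(\frac{13}{12}W-\sum_lb_l\Big).$$

It remains to show that $\sum_lb_l\ge\frac{13}{12}W$, and we may assume $W>0$. Let $k$ be the second marked index and put $s=u_k$. Then $3\le k<d$ and $A_2=s+W$. From (3) and monotonicity,

$$b_2\ge\frac{W+s}2-\frac1{24},\qquad b_l\ge\frac Wl\ \ (3\le l\le k),\qquad b_l\ge\Big(\frac\alpha l-s\Big)^+\ \ (l\ge k).$$

If $k\ge7$, it suffices to note that $\frac13+\frac14+\dots+\frac17>\frac{13}{12}$.

If $4\le k\le6$, then

$$b_2+b_3+b_4+b_{k+1}\ge\frac{13}{12}W-\frac1{24}+\frac s2+\Big(\frac\alpha7-s\Big)^+ .$$

The last two terms sum to at least $\alpha/14>1/24$.

If $k=3$, then $\alpha\ge3s+W$, and so

$$\begin{aligned}
b_2+b_3+b_4+b_5&\ge\frac{W+s}2-\frac1{24}+\frac7{12}\alpha-2s+\Big(\frac\alpha5-s\Big)^+\\
&\ge\frac{13}{12}W-\frac1{24}+\frac s4+\Big(\frac\alpha5-s\Big)^+ .
\end{aligned}$$

The last two terms sum to at least $\alpha/20>1/24$. ∎

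**Proof of Theorem 3.** Theorem 1 ii) is stronger for $d\le4$, so let $d\ge5$ and use the truncated greedy heuristic.

*The cost of $S^T$.* Any two finite chains of subspaces admit a basis in which every member of either chain is a coordinate subspace. Choose such a basis $E$ of $V(N)$ for the chains $V(S^r)$ and $V(N^c)$.

For $e\in E$, let $p(e)$ be the least $c$ with $e\in V(N^c)$. Let $r(e)$ be the least $r$ with $e\in V(S^r)$. If there is none, set $r(e)=T+1$ and call $e$ *marked*. Put $u(e)=\min\{p(e),t_{r(e)}\}$.

The space $V(S^r\cup N^c)$ is spanned by the vectors $e$ with $r(e)\le r$ or $p(e)\le c$. Thus $\varrho_{j_r}(S^{r-1}\cup N^c)$ counts the vectors with $r(e)=r$ and $p(e)>c$. Integrating up to $t_r$ and summing over $r$ gives

$$\sum_{j\in S^T}f_j=\frac1\alpha\sum_{e\text{ unmarked}}u(e).\tag{4}$$

*Allocation to an optimal solution.* Let $O$ be optimal in $(Q)$. Choose sets $B_o\subseteq V_o$, for $o\in O$, that together form a basis of $V(N)$. Let $X$ express this basis in the coordinates $E$. Order $E$ with the marked vectors first, by decreasing $p(e)$, and apply Proposition 4. Then $|E_o|\le d$, and part i) gives

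$$\varrho_o(S^r\cup N^c)\ge|\{e\in E_o:\ r(e)>r,\ p(e)>c\}|.\tag{5}$$

Taking $r=0$ and $c=f_o$ shows that $p(e)\le f_o$ on $E_o$.

List the values $u(e)/f_o$, for $e\in E_o$, as $u_1\ge u_2\ge\cdots$. Pad the list to length $d$ with unmarked zeros. We check (3). It is trivial if $u_i=0$. Otherwise put $t=f_ou_i$, and let $r$ be least with $t_r\ge t$. The first $i$ vectors have $r(e)\ge r$ and $p(e)\ge t$. Each later marked vector has $r(e)\ge r$ and $p(e)=u(e)\le t$. Integrating (5), with $r-1$ in place of $r$, gives

$$\varrho_o^t(S^{r-1})\ge f_o(iu_i+A_i).$$

So (3) follows from (2). Let $\Gamma_o$, $p_{o1}$, $p_{o2}$ and $W_o$ be the quantities of Proposition 5 for this list.

*The cost of the last step.* For $c\ge0$, let $M^c$ consist of the marked vectors with $p(e)>c$, and put $m_o^c=|E_o\cap M^c|$. The set $M^c$ is an initial segment of $E$, and it gives coordinates on $V(N)/V(S^T\cup N^c)$. By Proposition 4 ii), the vector $m^c$ is a base of $z/(S^T\cup N^c)$.

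Let $U=\{o:p_{o1}+p_{o2}>1\}$. Then $2\cdot\mathbf 1_U\le m^0$, so $2\cdot\mathbf 1_U$ is independent in $z/S^T$. Extend it to a base $y$ by raising each coordinate as far as possible, in order of increasing cost.

After the coordinates in $N^c$ have been treated, the current vector is maximal subject to the bound $2\cdot\mathbf 1_U$ outside $N^c$. By (c), another independent vector obeying this bound is the sum of a base of $z/S^T$ restricted to $N^c$ and the vector $\min\{m^c,2\cdot\mathbf 1_U\}$. By (a), the number of units added on elements of cost greater than $c$ is therefore at most

$$|M^c|-\sum_{o\in U}\min\{2,m_o^c\}.$$

Integrate over $c$. The added units have total cost at most the sum of all marked values $p(e)$, omitting the two largest in each $E_o$ with $o\in U$. Since $h(2)=1$ and the increments of $h$ are at most $1$,

$$F(y)\le\sum_{o\in O}f_o\big(\min\{1,p_{o1}+p_{o2}\}+W_o\big).\tag{6}$$

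By (3) with $i=1$, the right side is at most $\alpha Z$.

Use accuracy $\varepsilon/\alpha$ in Theorem 1 i). By (4), (6) and Proposition 5, the returned solution costs at most

$$\sum_{o\in O}f_o\Gamma_o+\varepsilon Z\le\Big(H(d)-\frac1{50}+\varepsilon\Big)Z. \qquad∎$$

The truncated greedy heuristic is defined for every $z$. Representability enters only in its analysis, through the common basis $E$ and Proposition 4. We do not know whether the bound of Theorem 3 holds without it.

## References

[1] E. Anshelevich and A. Karagiozova, Terminal backup, 3D matching, and covering cubic graphs, *SIAM J. Comput.* **40** (2011).

[2] S. Athanassopoulos, I. Caragiannis and C. Kaklamanis, Analysis of approximation algorithms for k-set cover using factor-revealing linear programs, *Theory Comput. Syst.* **45** (2009), 555–576.

[3] R. Duh and M. Fürer, Approximation of k-set cover by semi-local optimization, *Proc. STOC* (1997), 256–264.

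[4] M. Fürer and H. Yu, Packing-based approximation algorithm for the k-set cover problem, *Proc. ISAAC* (2011), 484–493.

[5] O. Goldschmidt, D. S. Hochbaum and G. Yu, A modified greedy heuristic for the set covering problem with improved worst case bound, *Inform. Process. Lett.* **48** (1993), 305–310.

[6] C. Greene and T. L. Magnanti, Some abstract pivot algorithms, *SIAM J. Appl. Math.* **29** (1975).

[7] A. Gupta, E. Lee and J. Li, A local search-based approach for set covering, arXiv:2211.04444 (2022).

[8] M. Hajiaghayi and D. Mittal, Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection, arXiv:2612.07662 (2026).

[9] R. Hassin and A. Levin, A better-than-greedy approximation algorithm for the minimum set cover problem, *SIAM J. Comput.* **35** (2005), 189–200.

[10] T. Helgason, Aspects of the theory of hypermatroids, in *Hypergraph Seminar*, Lecture Notes in Math. **411**, Springer (1974).

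[11] P. M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM J. Comput.* **11** (1982).

[12] Y. Kobayashi, K. Murota and K. Tanaka, Operations on M-convex functions on jump systems, *SIAM J. Discrete Math.* **21** (2007).

[13] J. Lee, M. Sviridenko and J. Vondrák, Matroid matching: the power of local search, *SIAM J. Comput.* **42** (2013).

[14] A. Levin, Approximating the unweighted k-set cover problem: greedy meets local search, *SIAM J. Discrete Math.* **23** (2009), 251–264.

[15] K. Murota, *Discrete Convex Analysis*, SIAM (2003).

[16] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *Proc. STOC* (2001).

[17] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* **2** (1982), 385–393.

[18] A. Zelikovsky, Better approximation bounds for the network and Euclidean Steiner tree problems, Technical Report CS-96-06, University of Virginia (1996).
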